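# How Much Interaction Does a Nonconvex Game Need? Thresholds for Zero-Sum Games in Generic Position

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how strong the interaction between two players must be before a stationary point of a nonconvex-nonconcave zero-sum game can be found efficiently. Existing guarantees, including that of competitive gradient optimization, need the smallest singular value of the interaction to be of the order of the largest curvature $L$. We show that much less is needed when the interaction has random singular vectors, even though the rest of the payoff is adversarial.

If the Hessians have root-mean-square size $\tau$ and each player's mean curvature is at most $\mu$ in absolute value, the critical strength in high dimension is of order $\tau+\sqrt{\mu L}$. Above it, a calibrated competitive gradient method finds an $\epsilon$-stationary point with $O(\epsilon^{-4}\log(1/\epsilon))$ gradient queries. Below it, every randomized algorithm needs $\exp(\epsilon^{-c})$ queries. For small $\tau$ we find the exact threshold for every interaction spectrum. We also show that under strong Gaussian interaction, convexity-concavity in the trace is enough.

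## 1 Introduction

Consider a game in which $x\in\mathbb R^{n_1}$ minimizes and $y\in\mathbb R^{n_2}$ maximizes

$$f(z)=\tfrac12 z^\top Qz+g(z),\qquad z=(x,y). \tag{1}$$

The symmetric matrix $Q$ is known. The function $g$ has an $L$-Lipschitz gradient and is available through an oracle. The main case is a bilinear interaction $x^\top Ay$ with optional regularization,

$$Q=Q(A,\lambda):=\begin{bmatrix}\lambda I&A\\A^\top&-\lambda I\end{bmatrix}.$$

Competitive gradient descent [20] and competitive gradient optimization (CGO) [22] use the interaction to overcome nonconvexity. Vyas and Azizzadenesheli [22] show that the CGO flow tolerates arbitrarily large wrong-signed curvature if the smallest singular value of the interaction grows in proportion.

This condition compares the worst direction of $g$ with the weakest direction of $A$. A single bad Hessian eigenvalue can violate it. It also gives almost no credit to a large square Gaussian matrix, which is nearly singular, although Gaussian matrices are the test case in [22].

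For an adversarially oriented interaction this cannot be avoided (Remark E.1). We therefore leave $g$ and the spectrum of $A$ arbitrary, and randomize only their relative orientation. Up to small corrections, our method is

$$z^+=z-(Q+M)^{-1}\nabla f(z)-R\big(G(z^+)-G(z)\big),\qquad G(z)=\nabla g(z)-Mz, \tag{2}$$

where $M$ and $R$ act as a scalar on each player. For $Q=Q(A,0)$ and $M=\eta^{-1}\mathrm{diag}(I,-I)$, the first two terms are the CGO step with $\alpha=\eta$ and interaction matrix $A$. The last term and a calibration of $M$ make the iterates respond to average curvature.

The paper establishes the following.

- **A convergence criterion** that compares the largest curvature with averages over the interaction spectrum (Theorem 1).
- **The critical interaction strength** is $\Theta(\tau+\sqrt{\mu L})$, with polynomial complexity above it and exponential complexity below it (Theorem 2). For Hessians of effective rank $\delta n$, it is $\Theta(L\sqrt\delta)$.
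- **An exact threshold** for small $\tau$. The tolerable curvature is the harmonic mean of the eigenvalues of $\lambda I+AA^\top/\lambda$ (Theorem 3).
- **Trace conditions suffice** under strong Gaussian interaction. Almost half of each player's eigenvalues may have the wrong sign (Theorem 4).

## 2 Related works

**Interaction and nonconvexity.** Global guarantees are known for sufficiently bilinear games [1], interaction-dominant games [13] and cohypomonotone problems [2]. These hypotheses are inequalities that must hold in every direction. The closest work in spirit is that of Wang and Chizat [23]. They show that, for generic strong interactions, average curvature governs local convergence near an equilibrium with positive semidefinite curvature. Our results are global and allow negative curvature.

**Hardness.** Bernasconi and Castiglioni [5] proved PPAD-hardness of min-max optimization on a box, and [6] gives an exponential query lower bound. We adapt their gadget in Appendix D. Our contribution on this side is to locate the interaction strength up to which hardness survives a random rotation. Bimatrix games are known to remain hard under random perturbation [9].

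**Random matrices and message passing.** Update (2) belongs to the family of orthogonal, vector and memory-free message passing methods [17, 19, 10]. Its calibration is a nonlinear form of the coherent potential approximation [21]. The conditioning argument and the contraction of correlations go back to Bolthausen [8]. Non-separable nonlinearities are treated in [7], and our finite-sample decomposition resembles that of [16].

For quadratic $g$, our thresholds correspond to known spectral transitions [4, 14]. Related transitions occur for Gaussian random vector fields [12]. Here the nonlinearity is adversarial, the self-consistent parameters must be shown to exist and then found, and the threshold is matched by a lower bound for all algorithms.

## 3 Preliminaries

Let $n=\min(n_1,n_2)$. Let $P_1,P_2$ be the projections onto the two players, and write $v_i$ for block $i$ of a vector $v$. We identify a pair $s=(s_1,s_2)$ with the *block-scalar* matrix $s_1P_1+s_2P_2$, and write $|s|=(s_1^2+s_2^2)^{1/2}$. For a matrix $X$, put

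$$\operatorname{tr}_iX=\frac{\operatorname{tr}(P_iXP_i)}{n_i},\qquad \operatorname{mean}(X)=\max_i|\operatorname{tr}_iX|,\qquad \operatorname{rms}(X)=\max_i\frac{\|XP_i\|_F}{\sqrt{n_i}}.$$

Then $\operatorname{mean}(X)\le\operatorname{rms}(X)\le\|X\|$. Upper bounds on these quantities are named as follows.

| Matrix | Operator norm | rms | mean |
|---|---|---|---|
| $\nabla^2g(z)$ | $L$ | $\tau$ | $\mu$ |
| $Q^{-1}$ | $L'$ | $\tau'$ | $\mu'$ |

**Definition 3.1 (Payoff class).** A function $g$ belongs to $\mathcal G(L,\tau,\mu)$ if $\nabla g$ is Lipschitz, the first row of bounds holds almost everywhere, and

$$\|\nabla g(z)+\nabla g(-z)\|\le2\quad\text{for all }z. \tag{3}$$

Condition (3) fixes the scale. It holds whenever $g$ is a $1$-Lipschitz function plus a quadratic form, or plus any even function.

**Definition 3.2 (Generic position).** First $g$ and a symmetric matrix $Q_0$ are fixed. Then $Q=OQ_0O^\top$, where $O=\mathrm{diag}(U,V)$ and $U,V$ are independent Haar orthogonal matrices.

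This replaces an interaction $A_0$ by $UA_0V^\top$ and leaves $L',\tau',\mu'$ unchanged. A matrix with i.i.d. centered Gaussian entries is already in generic position.

An algorithm knows $Q$ and the bounds in the table. A query returns $g(z)$ and $\nabla g(z)$. The algorithm *succeeds* if it outputs $z$ with $\|\nabla f(z)\|\le\epsilon$. Probabilities are over $O$ and the algorithm's own randomness.

**Definition 3.3 (Easy and hard).** Fix a payoff class and a family of matrices $Q_0$.

- The problem is *easy* if there are a constant $C$ and an algorithm with the following property. For all $\epsilon\le1/2$, all $n\ge\epsilon^{-C}$ and every $Q_0$ and $g$, it makes at most $C\epsilon^{-4}\log(1/\epsilon)$ queries and succeeds with probability at least $1-2\exp(-n^{1/3})$.
- The problem is *hard* if there is $c>0$ with the following property. For all $\epsilon\le c$, all $n\ge\epsilon^{-4}$ and every $Q_0$, an algorithm that succeeds with probability $2/3$ for each $g$ needs at least $\exp(\epsilon^{-c})$ queries.

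Constants $c,C$ may change from line to line. They depend on the fixed numerical parameters, but never on $g$, $\epsilon$ or the dimensions. The letter $\gamma$ denotes a Gaussian vector with independent blocks $\gamma_i\sim N(0,I/n_i)$.

## 4 Motivation

### 4.1 Removing the reaction of the opponent

A Hessian stretches a random vector by about its rms size. If successive steps pointed in random directions, $\tau$ would replace $L$ in a contraction argument. They do not, because a move acts through $A^\top$ and returns through $A$, leaving a component parallel to itself. We subtract this component.

For a block-scalar $M$, let $R$ be the block-scalar matrix with $R_i=\operatorname{tr}_i(Q+M)^{-1}$. Define

$$S=(Q+M)^{-1}-R,\qquad \psi(h)=G(z)\ \text{ where }\ z+RG(z)=h.$$

When $\|R\|(L+\|M\|)<1$, the equation for $z$ is solved by a contraction iteration. Update (2) becomes $h^+=-S\psi(h)$.

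Put $\hat z=-(Q+M)^{-1}\psi(h)$. Then $z-\hat z=h+S\psi(h)$ and $\nabla f(\hat z)=G(\hat z)-G(z)$, so

$$\|\nabla f(\hat z)\|\le(L+\|M\|)\,\|h+S\psi(h)\|. \tag{4}$$

The matrix $S$ has zero block traces. We will choose $M$ so that the Jacobian of $\psi$ has the same property on average.

### 4.2 Families of games

**Example 4.1 (Low effective rank).** Suppose that (3) holds, $\|\nabla^2g\|\le L$, and the nuclear norm of $\nabla^2g$ is at most $\delta nL$. Then $g\in\mathcal G(L,\sqrt\delta L,\delta L)$, since $|\operatorname{tr}(P_iHP_i)|\le\|H\|_*$ and $\|H\|_F^2\le\|H\|\|H\|_*$. The curved directions may vary arbitrarily with $z$.

**Example 4.2 (Many stationary points).** Let $A$ be orthogonal, $\lambda=0$, and $e$ a unit vector. Let $\chi$ be a smooth nondecreasing function equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. For large $\ell$, take

$$g=\tfrac12\langle e,y\rangle+\ell\omega^{-2}\chi(4\|x\|)\sin(\omega\|x\|)\sin(\omega\langle e,y\rangle).$$

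The Hessian is $O(\ell)$ on a plane and $O(\ell/\omega)$ on its complement. Theorem 2(a) below therefore applies when $\omega$ and $n$ are large.

For $t\ge1/4$, the point $(-tAe,0)$ is stationary exactly when $t=\frac12+\ell\omega^{-1}\sin\omega t$. This equation has on the order of $\ell$ isolated roots. So the stationary set is not convex, which rules out monotonicity, cohypomonotonicity and a uniformly invertible Hessian.

## 5 Convergence results and lower bounds

### 5.1 Convergence of the calibrated method

**Theorem 1.** *Suppose there is $m\ge0$ such that, with*

$$a=1-mL',\qquad r=\mu'+\frac{m\tau'^2}{a},\qquad b=1-r(L+m),$$

*we have*

$$a>0,\qquad b>0,\qquad \mu+\frac{r(\tau+m)^2}{b}\le m,\qquad \theta:=\frac{\tau'(\tau+m)}{ab}<1. \tag{5}$$

*Then the problem is easy for $\mathcal G(L,\tau,\mu)$ and all $Q_0$ whose inverse satisfies the bounds $L',\tau',\mu'$.*

The classical contraction condition is $LL'<1$. Under (5) this product can be arbitrarily large. The query bound does not depend on $\|Q\|$.

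To describe the method, let $\nu$ be a small constant multiple of $\epsilon$, and set

$$\mathcal P=\Big\{(M,s):\ \|M\|\le m,\ \ s_1,s_2\ge\nu,\ \ |s|\le\frac{2+\tau'/(ab)}{1-\theta}\Big\}\subset\mathbb R^4.$$

For $(M,s)\in\mathcal P$ define

$$d_i=\mathbb E\langle\gamma_i,\psi(s\gamma)_i\rangle,\qquad \rho_i^2=\mathbb E\|\psi(s\gamma)_i-d_i\gamma_i\|^2,\qquad \hat s_i^2=\nu^2+\sum_j\rho_j^2\frac{\|P_iSP_j\|_F^2}{n_j}.$$

**Calibrated competitive gradient method.**

1. At each point of a $c\nu$-net of $\mathcal P$, estimate $d,\rho,\hat s$ from one sample of $\gamma$. Keep the point with the smallest estimated *defect* $|d|+|\hat s-s|$.
2. Set $N_i=d_i/s_i$ and $\Lambda_i=s_i/\hat s_i$. Draw $\xi$ with independent uniform unit blocks, and draw a fresh $h^0=s\gamma$. For $k=O(\log(1/\epsilon))$ steps, iterate
$$h^{t+1}=\Lambda\big(\nu\xi-S(\psi(h^t)-Nh^t)\big). \tag{6}$$
3. Output $-(Q+M)^{-1}\psi(h^k)$.

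*Proof sketch.* Brouwer's theorem gives parameters with zero defect. Near these parameters, the iterates stay close to Gaussian vectors of fixed radii. On pairs of such vectors, a Lipschitz map expands distances by at most the rms size of its Jacobian. Thus (6) contracts along its trajectory. The full proof is in Appendices A and B.

### 5.2 The critical interaction strength

**Theorem 2.** *Let $n_1=n_2$, $Q_0=Q(A_0,0)$, $\sigma>0$ and $0<\mu\le\tau\le L$. Consider the class $\mathcal G(L,\tau,\mu)$.*

*(a) The problem is easy for all $A_0$ with $\sigma_{\min}(A_0)\ge\sigma$ if*
$$\sigma>\tau+\sqrt{\mu(L+5\sigma)}\qquad\text{or}\qquad\sigma>\tau+\sqrt{6\mu L}.$$

*(b) The problem is hard for $A_0=\sigma I$ if $\sigma<\max\{\tau,\sqrt{\mu L}\}$.*

The two bounds differ by a factor of at most $1+\sqrt6$. Their ratio tends to $1$ when $\mu L/\tau^2$ tends to $0$ or to $\infty$.

For the class of Example 4.1 with $\delta\le1$, the problem is easy when $\sigma>(1+\sqrt6)L\sqrt\delta$ and hard when $\sigma<L\sqrt\delta$. So the interaction can be an arbitrarily small fraction of the nonconvexity that it overcomes. The proofs are in Appendices C and E.

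### 5.3 An exact threshold for every spectrum

**Theorem 3.** *Fix $L,L',\mu'>0$, and consider matrices with $\|Q_0^{-1}\|\le L'$.*

*(a) If $L\mu'<1$, there is $\tau>0$ such that the problem is easy for $\mathcal G(L,\tau,\tau)$ and all $Q_0$ with $\operatorname{mean}(Q_0^{-1})\le\mu'$.*

*(b) If $L\mu'>1$, then for every $\tau,\mu>0$ the problem is hard for $\mathcal G(L,\tau,\mu)$ and all $Q_0$ with $\operatorname{mean}(Q_0^{-1})\ge\mu'$.*

The critical curvature is therefore $L_*=1/\operatorname{mean}(Q^{-1})$. For $Q(A,\lambda)$ with $A$ square and $\lambda>0$, this is the harmonic mean of the eigenvalues of $\lambda I+AA^\top/\lambda$. The matrix $A$ may be singular.

If $A$ has independent $N(0,\sigma^2/n)$ entries, the Marchenko–Pastur law [18] gives

$$\frac\lambda n\operatorname{tr}(\lambda^2I+AA^\top)^{-1}\longrightarrow\frac{2}{\lambda+\sqrt{\lambda^2+4\sigma^2}}\quad\text{in probability}. \tag{7}$$

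In the limit, $L_*=\frac12(\lambda+\sqrt{\lambda^2+4\sigma^2})$, which exceeds $\sigma$ however small $\lambda$ is. The proofs are in Appendices C and E.

### 5.4 Convexity-concavity in the trace

The last result needs no smallness of $\tau$.

**Theorem 4.** *Let $f=x^\top Ay+g$, where $A$ is $n\times n$ with independent $N(0,\sigma^2/n)$ entries. Let $g$ be a fixed function that satisfies (3) and has an $L$-Lipschitz gradient. Suppose that, almost everywhere,*

$$\tfrac1n\operatorname{tr}\nabla^2_{xx}g\ge\mu_0>0,\qquad\tfrac1n\operatorname{tr}\nabla^2_{yy}g\le-\mu_0.$$

*If $\sigma\ge50L^3/\mu_0^2$, $\epsilon\le1/2$ and $n\ge\epsilon^{-C}$, then an $\epsilon$-stationary point can be found with $C\epsilon^{-4}\log(1/\epsilon)$ queries. The success probability tends to $1$ as $n\to\infty$, uniformly in $g$ and $\epsilon$.*

The proof is in Appendix C.

## 6 Conclusion

In generic position, interaction compensates for nonconvexity at a strength determined by spectral averages. Below that strength, exponentially many queries are needed.

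Three limitations remain. The constant in Theorem 2 is not determined when $\tau^2$ and $\mu L$ are comparable. The upper bounds need the dimension to be at least polynomial in $1/\epsilon$. Finally, the results concern unconstrained stationary points, which need not be local Nash equilibria.

# Appendices

## A Iteration through a random rotation

Let $\gamma'_i=\varrho_i\gamma_i+(1-\varrho_i^2)^{1/2}\tilde\gamma_i$, where $\tilde\gamma$ is an independent copy of $\gamma$. Say that $\phi$ has *gain $\beta$ at $s$* if, for all $\varrho_1,\varrho_2\in[-1,1]$,

$$\mathbb E\|\phi(s\gamma)-\phi(s\gamma')\|^2\le\beta^2\,\mathbb E\|s\gamma-s\gamma'\|^2.$$

Taking $\varrho=0$ shows that the total variance of $\phi(s\gamma)$ is then at most $\beta^2|s|^2$.

**Lemma A.1.** *Let $\phi$ be Lipschitz, and suppose that $s_1,s_2>0$ or that $\phi$ is affine. If $\mathbb E\|D\phi(s\gamma)P_i\|_F^2\le\beta^2n_i$ for both $i$, then $\phi$ has gain $\beta$ at $s$.*

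*Proof.* Let $w_{kl}$ be the squared $L^2$ norm of the Hermite component of $\phi(s\gamma)$ of degree $k$ in $\gamma_1$ and degree $l$ in $\gamma_2$. Since $1-pq\le(1-p)+(1-q)$ on $[-1,1]^2$,

$$\mathbb E\|\phi(s\gamma)-\phi(s\gamma')\|^2=2\sum(1-\varrho_1^k\varrho_2^l)w_{kl}\le2\sum\big(k(1-\varrho_1)+l(1-\varrho_2)\big)w_{kl}.$$

We have $\sum kw_{kl}=s_1^2\,\mathbb E\|D\phi(s\gamma)P_1\|_F^2/n_1\le\beta^2s_1^2$, and likewise for $l$. Finally, $\mathbb E\|s\gamma-s\gamma'\|^2=2\sum_i(1-\varrho_i)s_i^2$. ∎

We also use Gaussian concentration [15]. Let $X$ have independent centered Gaussian entries of variance at most $1/n$, and let $\Psi$ be $K$-Lipschitz. Then

$$\Pr\Big(\big|\|\Psi(X)\|-(\mathbb E\|\Psi(X)\|^2)^{1/2}\big|>K(t+1)/\sqrt n\Big)\le2e^{-t^2/2}. \tag{8}$$

By polarization, the inner product of two such vectors with bounded second moments also concentrates about its mean.

**Lemma A.2.** *Read the indices of $\phi_t,s^t,\beta_t,O_t$ modulo $2$, with $O_0=O^\top$ and $O_1=O$. Let $\phi_t$ be deterministic $K$-Lipschitz maps with gain $\beta_t\le K$ at $s^t\in[0,K]^2$. Suppose that $\beta_0\beta_1<1$ and*

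$$\mathbb E\langle\gamma_i,\phi_t(s^t\gamma)_i\rangle=0,\qquad\mathbb E\|\phi_t(s^t\gamma)_i\|^2=(s_i^{t+1})^2. \tag{9}$$

*Let $v^0=s^0\gamma$ be independent of $O$, and let $v^{t+1}=O_t\phi_t(v^t)$. There is $C=C(K)$ such that, for $n\ge C$ and $k\le\log n$, with probability at least $1-\exp(-n^{1/3})$,*

$$\|v^{2k+2}-v^{2k}\|\le C(\beta_0\beta_1)^k+C^{k+1}n^{-1/4},$$

*and $\|v_i^t\|\le2s_i^t+C^{k+1}n^{-1/4}$ for all $t\le2k+2$.*

*Proof.* Put $T=2k+2$, $\zeta=n^{-1/4}$ and $p^t=\phi_t(v^t)$.

*Step 1: revealing $O$.* Carry out the following construction in each block separately. Before step $t$, the map $O_t$ is known on orthonormal vectors $u^j$ ($j<t$) and $w^j$ ($1\le j\le t$), where $j\equiv t \pmod 2$. It acts on them by

$$O_tu^j=w^{j+1},\qquad O_tw^j=u^{j-1}.$$

Choose a unit vector $u^t$ orthogonal to these vectors so that the block of $p^t$ lies in the enlarged span. Reveal $w^{t+1}=O_tu^t$.

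By invariance of Haar measure, $w^{t+1}$ is conditionally uniform on the unit sphere orthogonal to the $t$ known images. We may therefore realize it as the normalized projection of a fresh $N(0,I/n_i)$ vector $\gamma^{t+1}$. Let $\gamma^0$ be the block of the Gaussian vector defining $v^0$.

Let $\Gamma$ and $W$ be block diagonal, with columns $\gamma^0,\dots,\gamma^T$ and $\gamma^0,w^1,\dots,w^T$ in each block. The Gaussian columns are independent.

*Step 2: a uniform event.* Let

$$\mathbb S_t=\{\alpha\in\mathbb R^{T+1}\times\mathbb R^{T+1}:\|\alpha_i\|=s_i^t\}.$$

We claim that with the stated probability $\|\Gamma\|\le2$, $\|W-\Gamma\|\le\zeta$, and for all $\alpha,\alpha'\in\mathbb S_t$,

$$\begin{gathered}\|\Gamma^\top\phi_t(\Gamma\alpha)\|\le\zeta,\qquad\big|\|\phi_t(\Gamma\alpha)_i\|-s_i^{t+1}\big|\le\zeta,\\ \|\phi_t(\Gamma\alpha)-\phi_t(\Gamma\alpha')\|\le\beta_t\|\alpha-\alpha'\|+\zeta.\end{gathered} \tag{10}$$

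The first two bounds follow from (8), applied to the inner products of the Gaussian columns and to their projections on the known subspaces. Those subspaces have dimension at most $T=O(\log n)$.

For fixed $\alpha,\alpha'$, the pair $(\Gamma\alpha,\Gamma\alpha')$ has the law of $(s^t\gamma,s^t\gamma')$ for some $\varrho$, and $\mathbb E\|\Gamma\alpha-\Gamma\alpha'\|^2=\|\alpha-\alpha'\|^2$. Also $\mathbb E\,\Gamma^\top\phi_t(\Gamma\alpha)=0$. Indeed, the component along $\alpha_i$ vanishes by (9), and the other components vanish by independence.

By (8), the bounds (10) with $\zeta/2$ in place of $\zeta$ fail for this pair with probability at most $C\exp(-c\sqrt n/\log^2n)$. A $1/n$-net of pairs has $\exp(O(\log^2n))$ elements. When $\|\Gamma\|\le2$, all the expressions are $C$-Lipschitz in $\alpha,\alpha'$. A union bound proves the claim.

*Step 3: tracking the iterates.* In each block, let $c^t$ have entry $\langle p^t,u^j\rangle$ in position $j+1$ for $j\le t$ with $j\equiv t$, and zeros elsewhere. Let $\bar c^t$ list the coefficients $\langle p^t,w^j\rangle$ for $1\le j\le t$ with $j\equiv t$. Orthonormality gives

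$$\|v^{t+1}-Wc^t\|=\|\bar c^t\|,\qquad\|p_i^t\|^2=\|c_i^t\|^2+\|\bar c_i^t\|^2,\qquad\|c^{t+2}-c^t\|\le\|p^{t+2}-p^t\|.$$

The last inequality uses that $p^t$ is orthogonal to $u^{t+2}$ in each block.

Write $v^0=\Gamma\alpha^0$ with $\alpha^0\in\mathbb S_0$. Let $\alpha^{t+1}$ be a nearest point of $\mathbb S_{t+1}$ to $c^t$, and set $e_t=\|v^t-\Gamma\alpha^t\|$. Then $\|p^t-\phi_t(\Gamma\alpha^t)\|\le Ke_t$.

The first bound in (10) gives $\|\bar c^t\|\le\|W^\top p^t\|\le C(e_t+\zeta)$. The second then gives $\|c^t-\alpha^{t+1}\|\le C(e_t+\zeta)$. Hence $e_{t+1}\le C(e_t+\zeta)$, and so $e_t\le C^t\zeta$. The third bound gives

$$\|\alpha^{t+3}-\alpha^{t+1}\|\le\beta_t\|\alpha^{t+2}-\alpha^t\|+C^{t+1}\zeta.$$

Iterating this inequality and using $\|\Gamma\|\le2$ proves both conclusions. ∎

## B Proof of Theorem 1

*Step 1: matrix bounds.* We use the inequalities

$$\operatorname{rms}(YX)\le\|Y\|\operatorname{rms}(X),\qquad\operatorname{mean}(X^\top YZ)\le\operatorname{rms}(X)\|Y\|\operatorname{rms}(Z).$$

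Let $\|M\|\le m$. From

$$(Q+M)^{-1}=(I+Q^{-1}M)^{-1}Q^{-1}=Q^{-1}-Q^{-1}M(Q+M)^{-1},$$

the matrix $(Q+M)^{-1}$ has norm at most $L'/a$, rms at most $\tau'/a$, and mean at most $r$. Subtracting block means does not increase the rms. Therefore

$$\|R\|\le r,\qquad\|S\|\le C,\qquad\operatorname{rms}(S)\le\tau'/a.$$

The map $RG$ is $(1-b)$-Lipschitz. So $I+RG$ is a bi-Lipschitz bijection and $\psi$ is $C$-Lipschitz. Put $H=\nabla^2g(z)-M$. For almost every $h$,

$$D\psi=(I+HR)^{-1}H=H-HR\,D\psi.$$

Consequently, by (5),

$$\operatorname{rms}(D\psi)\le\frac{\tau+m}b,\qquad\operatorname{mean}(M+D\psi)\le\mu+\frac{r(\tau+m)^2}b\le m. \tag{11}$$

Let $z,z'$ correspond to $h,-h$. Then $z+z'=-R(\psi(h)+\psi(-h))$, and (3) gives

$$\|\psi(h)+\psi(-h)\|\le2+(L+m)\|z+z'\|.$$

It follows that $\|\psi(h)+\psi(-h)\|\le2/b$. In particular, $\|\psi(0)\|$ and $\|\mathbb E\psi(s\gamma)\|$ are at most $1/b$.

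*Step 2: parameters with zero defect.* Gaussian integration by parts gives $N_i=d_i/s_i=\mathbb E\operatorname{tr}_iD\psi(s\gamma)$. Thus $\|M+N\|\le m$ by (11). Lemma A.1 gives

$$|\rho|\le(\mathbb E\|\psi(s\gamma)\|^2)^{1/2}\le\frac1b+\frac{\tau+m}b|s|.$$

Hence $\hat s_i\ge\nu$ and

$$|\hat s|\le2\nu+\frac{\tau'}a|\rho|\le2+\frac{\tau'}{ab}+\theta|s|.$$

So $(M,s)\mapsto(M+N,\hat s)$ maps the compact convex set $\mathcal P$ into itself.

The matrices $R$ and $S$ are $C$-Lipschitz in $M$. Subtracting the equations that define $\psi$ for two parameter values gives

$$\|\psi_M(h)-\psi_{M'}(h')\|\le C\|h-h'\|+C(1+\|h\|)\|M-M'\|.$$

Thus $d,\rho,\hat s$ are $C$-Lipschitz on $\mathcal P$, with $C$ independent of $\nu$, and $N$ is continuous. By Brouwer's theorem the map has a fixed point, and its defect is zero.

*Step 3: calibration.* For small enough $c$, the net contains a point with defect at most $(1-\theta)\nu/2$. The net has $O(\epsilon^{-4})$ points.

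Let $\zeta=\epsilon^{C_1}$, with $C_1$ chosen large at the end, and assume $n\ge\zeta^{-4}$. The contraction iteration evaluates $\psi(h)$ to accuracy $\zeta(1+\|h\|)$ with $O(\log(1/\epsilon))$ queries.

By (8) and a union bound, all the one-sample estimates have error at most $C\zeta$, except with probability $\exp(-n^{1/3})$. The selected point then has true defect at most $(1-\theta)\nu$. Since $\hat s_i\ge\nu$, this implies $\|\Lambda\|\le2-\theta$.

Neither $R$ nor $\|P_iSP_j\|_F$ depends on $O$. So the selected point is independent of $O$.

*Step 4: convergence.* First consider (6) with exact $N,\Lambda,\psi$. The vector $e=O^\top\xi$ is independent of $O$, and $S_0=O^\top SO$ depends only on $Q_0$ and $M$. Condition on $e$ and on the calibration. Apply Lemma A.2 to

$$\phi_0(h)=\psi(h)-Nh,\quad s^0=s,\qquad\phi_1(w)=\Lambda(\nu e-S_0w),\quad s^1=\rho.$$

Then $v^{2t}=h^t$. Conditions (9) follow from the definitions of $d,\rho,\hat s$ and from $\operatorname{tr}_iS_0=0$. Moreover,

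$$\mathbb E\|(D\psi-N)P_i\|_F^2=\mathbb E\|D\psi\,P_i\|_F^2-n_iN_i^2.$$

By Lemma A.1, the two gains are at most $(\tau+m)/b$ and $(2-\theta)\tau'/a$. Their product is $\theta(2-\theta)<1$.

Take $k=\lceil C\log(1/\epsilon)\rceil$, and then take $C_1$ large. Except with probability $\exp(-n^{1/3})$, the iterates $h=h^k$ and $h^+=h^{k+1}$ satisfy

$$\|h-h^+\|\le\nu,\qquad\|h_i\|,\|h_i^+\|\le3s_i.$$

Rearranging (6) gives

$$h+S\psi(h)=(h-h^+)+(I-\Lambda^{-1})h^++\nu\xi+SNh.$$

The second term has norm at most $3|\hat s-s|$, and the last has norm at most $3\|S\||d|$. The sum therefore has norm at most $C\nu$.

*Step 5: inexact evaluations.* The estimated $N$ and $\Lambda$ have error at most $C\zeta/\nu$. The map in (6) is $C$-Lipschitz, and the exact iterates are bounded. So the computed $h^k$ is within $C^{k+1}\zeta/\nu$ of the exact one, which is at most $\nu$ for large $C_1$.

Inequality (4) now bounds the final gradient by $C\nu$. The error in the last evaluation of $\psi$ adds at most $C\zeta$, because $\nabla f(-(Q+M)^{-1}p)=G(-(Q+M)^{-1}p)-p$ is $C$-Lipschitz in $p$. Taking $\nu$ to be a small enough multiple of $\epsilon$ completes the proof. ∎

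## C Proofs of Theorems 2(a), 3(a) and 4

Condition (5) is unchanged if $L,\tau,\mu,m$ are multiplied by a constant and $L',\tau',\mu'$ are divided by it. We may therefore normalize when checking it.

*Proof of Theorem 2(a).* Normalize $\sigma=1$. The diagonal blocks of $Q^{-1}$ vanish, so we can take $L'=\tau'=1$ and $\mu'=0$. Assume the first hypothesis, and put $t=1-\tau$ and $m=t/(L+3)$. Then $a>0$ and

$$ab-(\tau+m)=t-m(L+2+m)>0,$$

so $b>0$ and $\theta<1$. Also $r(\tau+m)^2/b=m(\tau+m)\theta\le m(\tau+m)$. The remaining condition in (5) follows from

$$m-m(\tau+m)=\frac{t^2(L+2)}{(L+3)^2}\ge\frac{t^2}{L+5}\ge\mu.$$

Now assume the second hypothesis. If $\sigma\le L$, it implies the first. If $\sigma>L$, the iteration $z^+=-Q^{-1}\nabla g(z)$ is a contraction, and $\nabla f(z^+)=\nabla g(z^+)-\nabla g(z)$ decays geometrically. ∎

*Proof of Theorem 3(a).* Take $\tau'=L'$, $\mu=\tau$ and $m=2\tau$. As $\tau\to0$, we have $a\to1$, $b\to1-L\mu'>0$ and $\theta\to0$. The remaining condition reads $\tau+O(\tau^2)\le2\tau$. ∎

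*Proof of Theorem 4.* Move $\frac L2(\|x\|^2-\|y\|^2)$ from $g$ into the quadratic part, so that $Q=Q(A,L)$. This preserves (3). Normalize $L=1$. The remaining payoff has parameters $(2,2,1-\mu_0)$.

We have $Q^2=\mathrm{diag}(I+AA^\top,I+A^\top A)$. By (7), with probability tending to $1$ we can take $L'=1$ and $\mu'=\tau'^2=1/\sigma$. Since $A$ has the same law as $UAV^\top$, Theorem 1 applies conditionally on the singular values.

Take $m=1-\mu_0/2$. Then

$$a=\frac{\mu_0}2,\qquad r=\frac2{\sigma\mu_0}\le\frac{\mu_0}{25},\qquad b\ge\frac{22}{25}.$$

Hence $r(2+m)^2/b\le9\mu_0/22<\mu_0/2$ and $\theta\le150/(22\sqrt{50})<1$. This verifies (5). ∎

## D A hard unconstrained problem

We use the following theorem of Babichenko [3], rescaled to $[-1,1]^d$.

*There are absolute constants $K_0,\epsilon_0,c>0$ with the following property for all large $d$. Suppose a randomized algorithm finds, with probability $1/2$, a point with $\|B_0(u)-u\|_\infty\le\epsilon_0$ for every map $B_0:[-1,1]^d\to[-1,1]^d$ that is $K_0$-Lipschitz in $\|\cdot\|_\infty$. Then it needs $2^{cd}$ evaluations.*

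The next lemma adapts the construction of [5, 6], in which a grid of regularizers cancels an unknown feedback term. We give a proof because we need an unconstrained version that holds for randomized algorithms.

**Lemma D.1.** *For all large $d$ there are an even integer $D$, a number $\Pi$ with $D\le\Pi\le d^C$, and a family of functions $\Phi:\mathbb R^D\to\mathbb R$ with $\Pi$-Lipschitz gradients such that*

$$\|\nabla\Phi(p)+\nabla\Phi(-p)\|\le\Pi,\qquad\|\nabla\Phi(p)\|\ge\|p\|-\Pi.$$

*A randomized algorithm that finds $p$ with $\|\nabla\Phi(p)\|\le1/\Pi$, with probability $1/2$ for every $\Phi$, needs $2^{cd}$ value and gradient queries.*

*Proof.* Fix a constant $\kappa\le\min(\epsilon_0/5,1/10)$ with $1/\kappa$ an integer. Extend $B_0$ to $\mathbb R^d$ by clipping its argument to the cube. Below, "polynomial" means at most $d^C$.

*Step 1: smoothing.* We average over shifted grids, in the manner of [11]. Take $J_0=\lceil2d/\kappa\rceil$ cubical grids of mesh $\ell=\kappa/(2K_0)$, with grid $j$ shifted by $(j\ell/J_0)(1,\dots,1)$. Let $\chi_j$ be a product of smooth one-dimensional cutoffs. It vanishes within $\ell/(6J_0)$ of a wall of grid $j$, and equals $1$ at distance at least $\ell/(3J_0)$ from all its walls. Set

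$$B(u)=\frac1{J_0}\sum_j\chi_j(u)\,B_0(\text{center of the cube of grid }j\text{ containing }u).$$

At each point, at most $d$ of the cutoffs differ from $1$. Hence $\|B-B_0\|_\infty\le\kappa$. The map $B$ is smooth, takes values in $[-1,1]^d$, and has polynomially bounded first and second derivatives. Its value and Jacobian cost $J_0$ evaluations of $B_0$.

Call $u$ *good* if $\|B(u)-u\|_\infty\le4\kappa$. Clipping a good point gives an $\epsilon_0$-fixed point of $B_0$.

*Step 2: one cell.* Let $\pi(t)=\frac12(|t|-1)_+^2$. Let $\varphi$ be smooth and compactly supported, with $\varphi(t)=t$ on $[-2,2]$ and $|\varphi(t)|\le\min(|t|,3)$. We apply it entrywise. For $v,w\in\mathbb R^d$ put

$$F_0=K\sum_j\big(\pi(v_j+w_j)-\pi(v_j-w_j)\big),\qquad F_1=\tfrac12\|\varphi(w)\|^2,\qquad F_2=\langle\varphi(w),\varphi(v)-B(v)\rangle.$$

Here subscripts denote coordinates. Choose a polynomial $K\ge8$ such that $\|\nabla_vF_2\|_\infty\le\frac K2\min(1,\|w\|_\infty)$.

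Suppose that $s\in[0,1]$, $\lambda\in\mathbb R$ and $\|\nabla(F_0+\lambda F_1+sF_2)\|_\infty\le\epsilon_1\le\kappa$. We claim that

$$\|w\|_\infty\le\min\Big\{2,\ \epsilon_1+\frac{2\epsilon_1+sK}{|\lambda|}\Big\}, \tag{12}$$

and that

$$s=1,\quad|\lambda|\le1,\quad\|w\|_\infty\le\kappa/K\quad\Longrightarrow\quad v\text{ is good}. \tag{13}$$

For (12), choose $j$ with $|w_j|=\|w\|_\infty$, and put $p_\pm=\pi'(v_j\pm w_j)$. The $v_j$-derivative gives

$$K|p_+-p_-|\le\epsilon_1+\tfrac12sK\min(1,|w_j|).$$

If $p_+p_->0$, then $p_+-p_-=2w_j$, so $|w_j|\le\epsilon_1$. Otherwise $|p_+|+|p_-|=|p_+-p_-|\le1$, so $|w_j|\le3/2$. In that case the $w_j$-derivative gives

$$|\lambda w_j|\le\epsilon_1+K|p_++p_-|+4s\le2\epsilon_1+sK.$$

For (13), the $w_j$-derivative gives $|2K\pi'(v_j)+\varphi(v_j)-B_j(v)|\le4\kappa$ for every $j$. This forces $|v_j|\le2$, so $\varphi(v_j)=v_j$. The numbers $\pi'(v_j)$ and $v_j-B_j(v)$ cannot have opposite signs. Hence $|v_j-B_j(v)|\le4\kappa$.

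*Step 3: wiring the cells.* A *switch* is a pair $q=(j,k)$ with $1\le j\le d$ and $0\le k<2/\kappa$. Each switch has cells $(v^{qi},w^{qi})$ indexed by the integers $|i|\le J/\delta$. The integers $J$ and $1/\delta$ are chosen below. Let $\chi$ be the step function of Example 4.2, and let $\omega_0=\kappa^2/(2K^2)$. Define

$$\Omega_q=\delta\sum_iF_1^{qi},\qquad u_j=-1+\kappa\sum_k\chi(\Omega_{jk}/\omega_0),\qquad s_{jk}=\chi\Big(\frac{B_j(u)+1}\kappa-k\Big),$$

$$\Phi=\sum_{q,i}\big(F_0^{qi}+i\delta F_1^{qi}+s_qF_2^{qi}\big).$$

The gradient of $\Phi$ in cell $(q,i)$ is the gradient from Step 2, with $s=s_q$ and

$$\lambda=i\delta+\Delta_q,\qquad\Delta_q=\delta\sum_{q',i'}\frac{\partial s_{q'}}{\partial\Omega_q}F_2^{q'i'}.$$

Suppose that $\|\nabla\Phi\|\le\epsilon_1\le\min(\kappa,1/J)$. Apply (12) separately to the cells with $|\lambda|\le\sqrt J$ and to the others. This gives $\delta\sum_i\|w^{qi}\|_\infty\le7K\sqrt J$ for every $q$.

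Since $|F_2|\le4d\|w\|_\infty$, it follows that $|\Delta_q|\le K_1\sqrt J$, where $K_1$ is a polynomial positive integer independent of $J$ and $\delta$. Take $J=4K_1^2$. Then $|\Delta_q|\le J-1$, so each switch has at least $1/\delta$ cells with $|\lambda|\le1$.

Assume that no $v^{qi}$ is good.

- If $s_q=1$, then (12) and (13) give $F_1\ge\omega_0$ in each of those cells. So $\Omega_q\ge\omega_0$.
- If $s_q=0$, all cells but at most one have $|\lambda|\ge\delta/2$. So (12) gives $\Omega_q\le2d\delta+40dJ\epsilon_1^2/\delta^2$. Choosing first $\delta$ and then $\epsilon_1$ inverse polynomial makes this at most $\omega_0/2$.

Thus $\chi(\Omega_q/\omega_0)=s_q$ whenever $s_q\in\{0,1\}$. With $t=(B_j(u)+1)/\kappa$, the sum defining $u_j$ lies between $\lfloor t\rfloor$ and $\lceil t\rceil$. Hence $\|u-B(u)\|_\infty\le\kappa$, and $u$ is good.

Every $\epsilon_1$-stationary point therefore yields polynomially many candidates, one of which is good. A query to $\Phi$ costs polynomially many evaluations of $B_0$, so Babichenko's theorem gives the lower bound.

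Finally, $F_0$ is even, has a $2K$-Lipschitz gradient, and satisfies $\nabla F_0=2K(w,v)+O(K)$ entrywise. The other terms of $\Phi$ have polynomially bounded first and second derivatives. The stated bounds follow for a large enough polynomial $\Pi$. ∎

## E Proofs of Theorems 2(b) and 3(b)

Take $d=\lfloor\epsilon^{-c}\rfloor$, with $c$ small enough that $\Pi\le\epsilon^{-1/4}$. Recall that $n\ge\epsilon^{-4}$, so $D/n\to0$ as $\epsilon\to0$.

In each case below we choose three objects, none depending on $O$: a symmetric matrix $H_0$, a matrix $E$ with $D$ orthonormal columns, and a symmetric $D\times D$ matrix $\Xi$. With $Z=(Q+H_0)^{-1}$, they satisfy

$$\|Z\|\le C,\qquad\|\Xi^{-1}\|\le C,\qquad\mathbb E|(E^\top ZE-\Xi)_{jl}|\le C/\sqrt n\quad\text{for all }j,l. \tag{14}$$

For a small constant $c_0>0$, define

$$g(z)=\tfrac12z^\top H_0z-\tfrac12p^\top\Xi^{-1}p+\frac{c_0}\Pi\Phi(p),\qquad p=E^\top z.$$

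This function satisfies (3). Its Hessian is $H_0-E\Xi^{-1}E^\top$ plus a matrix of norm at most $c_0$ supported on the range of $E$.

*The reduction.* Put $v=-\Xi^{-1}p+(c_0/\Pi)\nabla\Phi(p)$. Then $\nabla f=(Q+H_0)z+Ev$. Multiplying by $E^\top Z$ gives

$$\frac{c_0}\Pi\,\Xi\nabla\Phi(p)=E^\top Z\nabla f(z)-(E^\top ZE-\Xi)v.$$

By (14) and Markov's inequality, $\|E^\top ZE-\Xi\|\le\epsilon$ except with probability $CD^2/(\epsilon\sqrt n)\le1/6$. Lemma D.1 gives $\|v\|\le C(\|\nabla\Phi(p)\|+\Pi)$. So $\|\nabla f(z)\|\le\epsilon$ implies

$$\|\nabla\Phi(p)\|\le C\Pi\epsilon\,\big(\|\nabla\Phi(p)\|+\Pi\big).$$

For small $\epsilon$, this forces $\|\nabla\Phi(p)\|\le1/\Pi$.

Given oracle access to $\Phi$, we can sample $O$ and simulate any algorithm for the game, using one query to $\Phi$ for each query to $g$. Success probability $2/3$ for the game gives success probability $1/2$ in Lemma D.1. The algorithm therefore needs $2^{cd}$ queries.

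It remains to verify (14) and membership in the payoff class.

*Case 1: Theorem 3(b).* Choose $i$ so that $t=\operatorname{tr}_iQ_0^{-1}$ has $|t|\ge\mu'$. Take $H_0=0$ and $\Xi=tI$, and let $E$ consist of $D$ coordinate vectors of player $i$.

For a symmetric $X$ and a uniform unit vector $u\in\mathbb R^{n_i}$, the variable $u^\top Xu$ has mean $\operatorname{tr}X/n_i$ and variance at most $2\|X\|^2/n_i$. Polarization gives (14).

The Hessian of $g$ has norm at most $1/\mu'+c_0\le L$ and rank at most $D$. Its rms and mean are thus at most $L\sqrt{D/n}$, which is small enough.

*Case 2: Theorem 2(b) with $\sigma^2<\mu L$.* Choose $\sigma^2/L<\mu_1<\mu$, and take $H_0=\mathrm{diag}(0,-\mu_1I)$. Since $A=\sigma UV^\top$,

$$Z=\frac1{\sigma^2}\begin{bmatrix}\mu_1I&A\\A^\top&0\end{bmatrix}.$$

Let $E$ consist of $D$ coordinate vectors of the first player. Then $E^\top ZE=\Xi:=(\mu_1/\sigma^2)I$ exactly.

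The Hessian of $g$ is block diagonal. Its second block is $-\mu_1I$. Its first block has rank at most $D$ and norm at most $\sigma^2/\mu_1+c_0\le L$. So $g\in\mathcal G(L,\tau,\mu)$.

The nuclear norm of the Hessian is at most $n\mu_1+DL\le n\mu$. With $\mu=\delta L$, this also proves the lower bound stated for Example 4.1.

*Case 3: Theorem 2(b) with $\sigma<\tau$.* Choose $\sigma<\tau_1<\tau$, and take $H_0=Q(\tau_1I,0)$. Let $E$ consist of the first $D/2$ coordinate vectors of each player, and let $\Xi=(E^\top H_0E)^{-1}$.

On the range of $E$, the Hessian of $g$ has norm at most $c_0$. On the orthogonal complement it equals $H_0$. Its norm and rms are therefore at most $\tau$, and its mean is at most $c_0D/n\le\mu$.

Put $W=UV^\top$, which is Haar distributed. The nonzero blocks of $Z$ are

$$(\tau_1I+\sigma W)^{-1}=\tau_1^{-1}\sum_{k\ge0}(-\sigma/\tau_1)^kW^k$$

and its transpose. The term $k=0$ produces $\Xi$. So (14) follows once we show that $\mathbb E\langle u,W^kv\rangle^2\le2k/n$ for fixed unit vectors $u,v$ and all $k\ge1$.

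This is trivial for $k>n/2$. Otherwise, let $q_1,\dots,q_k$ be the Gram–Schmidt basis of $v,Wv,\dots,W^{k-1}v$. Given $Wq_1,\dots,Wq_{j-1}$, the vector $q_j$ is determined, and $Wq_j$ is uniform on the unit sphere of a subspace of dimension $n-j+1$. The unit vector $W^kv$ lies in the span of $Wq_1,\dots,Wq_k$. Hence

$$\mathbb E\langle u,W^kv\rangle^2\le\sum_{j\le k}\mathbb E\langle u,Wq_j\rangle^2\le\frac{2k}n.\qquad∎$$

**Remark E.1 (Generic position is necessary).** Suppose that $g$ may depend on $Q$, that $\|Q^{-1}\|\le L'$, and that $Q$ has at least $D$ eigenvalues of modulus at most $L_1<L$. Take $H_0=0$, let $E$ consist of the corresponding eigenvectors, and set $\Xi=E^\top Q^{-1}E$. The same reduction gives hardness for all $\tau,\mu>0$.

Against an adversarial orientation, $\sigma$ times an orthogonal matrix therefore fails for every $\sigma<L$. A large square Gaussian interaction of any fixed strength fails for every $L>\lambda$.
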